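# A direct proof of the second order Pontryagin principle for stochastic control problems with uncontrolled volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans obtained second order necessary conditions with Pontryagin multipliers for stochastic control problems with smooth bounded data, uncontrolled volatility, polyhedral control constraints, and finitely many constraints on expectations of functions of the final state. We give a short proof of his theorem, based on one expansion of the cost and constraints and one separation in finite dimension. It covers all bounded critical directions, strict or not, and needs neither regularity in time nor a qualification of the control constraints.

**Key words.** Stochastic control, Pontryagin multipliers, second order necessary conditions, needle variations.

## 1. Introduction

We study the optimal control of a diffusion through its drift, under pointwise polyhedral constraints on the control and finitely many equality and inequality constraints in expectation at the final time. At first order, an optimal control minimizes the Hamiltonian for some multiplier; see Kushner [12] and, for controlled volatility, Peng [14]. Such multipliers are called Pontryagin multipliers. Second order conditions based on small perturbations of the control values are given in [5, 8, 9]. These works allow a controlled volatility, but their multipliers are only required to make the Hamiltonian stationary.

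Bonnans [3, Theorem 3.2] combined the two conditions: for each bounded strict critical direction, the Hessian of the Lagrangian is nonnegative for some *Pontryagin* multiplier. His proof, the only one we know, starts from the second order conditions for weak minima and applies them to a sequence of partially relaxed problems. Showing that the control remains optimal for these problems takes a metric regularity result, an approximation of relaxed controls by adapted ordinary ones, and an infinite iteration. One then passes to the limit in the multipliers. Degenerate equality constraints are treated separately.

For deterministic problems, conditions of this kind are found in [1, 2, 4, 11, 13]. The proofs in [1, 4, 11] also go through convex combinations of the dynamics. The work closest to ours is that of Avakov and Magaril-Il'yaev. In [1], for a control interior to the constraint set, they combine separation with a second order inverse mapping theorem deduced from Brouwer's theorem. In [2] they use generalized needle variations.

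Our proof stays within the original problem. We move the control by an amount $s$ in the critical direction and insert finitely many ordinary needles, at deterministic times, with widths of order $s^2$. The Hessian and the jumps of the Hamiltonian then both appear at order $s^2$, and they simply add. A single separating hyperplane therefore gives Pontryagin's principle and the second order inequality together. There is no relaxation, inverse mapping theorem, limit of multipliers or degenerate case, and no earlier optimality condition is used.

The tools are classical. Needles combined with separation and a fixed point argument go back to [15]. Separating a convex set of second order variations along a fixed critical direction is a known method [6, 10], and the same relative scaling of the two perturbations occurs in [1]. Identity (4.5) is a stochastic form of the increment formula usually attributed to Rozonoer. Lemma 4.1 is a variant of Dmitruk's density lemma [7] and of Wachsmuth's results on $n$-polyhedricity [16, 17]. Our contribution is to show that these tools suffice, without any auxiliary problem.

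Sections 2 and 3 give the notation and the theorem. The variations are constructed in section 4, and the theorem is proved in section 5. The appendix proves two standard facts on Itô processes.

## 2. Setting

**2.1. Function spaces.** Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$, with its augmented natural filtration $(\mathcal F_t)$. All processes are progressively measurable, and "a.e." refers to $dt\otimes d\mathbb P$. The space $L^{\beta,\gamma}$ consists of the processes, of any finite dimension, for which

$$\|x\|_{\beta,\gamma}:=\big\|\,\|x\|_{L^\gamma(0,T)}\big\|_{L^\beta(\Omega)}$$

is finite. We write $\mathcal U^\beta$ for the $\mathbb R^m$-valued elements of $L^{\beta,\beta}$.

**2.2. The control problem.** The state $y[u]$, with values in $\mathbb R^n$, solves

$$dy=f(t,u,y)\,dt+\sum_{i=1}^d\sigma^i(t,y)\,dW_i,\qquad y(0)=y_0. \tag{2.1}$$

The set $\mathcal U_{ad}$ consists of those $u\in\mathcal U^2$ that belong a.e. to

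$$U(t,\omega):=\{u\in\mathbb R^m:\ a^i(t,\omega)\cdot u\le b_i(t,\omega),\ i=1,\dots,n_U\},$$

where the $a^i$ and $b_i$ are arbitrary processes. The problem is

$$\min_{u\in\mathcal U_{ad}}\ \mathbb E\varphi(y[u](T))\quad\text{subject to}\quad \mathbb E\Phi(y[u](T))\in K_\Phi:=\{0\}^{n_E}\times\mathbb R_-^{n_I}. \tag{P}$$

The data may depend on $\omega$: $f$ and $\sigma$ are progressively measurable, and $\varphi$ and $\Phi$ are $\mathcal F_T$-measurable. As in [3], we assume throughout:

**(H)** The functions $f,\sigma,\varphi,\Phi$ are $C^2$ in $(u,y)$. They and their first two derivatives are bounded and Lipschitz in $(u,y)$, uniformly in $(t,\omega)$.

The symbol $D$ denotes derivatives in $(u,y)$. We gather the cost and the constraints in one vector of dimension $N:=1+n_E+n_I$:

$$g:=(\varphi,\Phi),\qquad G(u):=\mathbb E\,g(y[u](T)).$$

By Lemma A.1, $G$ is Lipschitz on $\mathcal U^2$. Fix a feasible control $\bar u$, with state $\bar y$. A bar over a function means evaluation at $(t,\bar u(t),\bar y(t))$.

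**2.3. Vector Hamiltonian and costate.** We use one costate for each component of $g$. Define the $\mathbb R^N$-valued Hamiltonian

$$H(t,u,y):=P(t)f(t,u,y)+\sum_{i=1}^dR^i(t)\sigma^i(t,y),$$

where the $N\times n$ matrix processes $P$ and $R^i$ solve

$$dP=-\bar H_y\,dt+\sum_{i=1}^dR^i\,dW_i,\qquad P(T)=Dg(\bar y(T)). \tag{2.2}$$

This is a linear backward equation with bounded coefficients and square integrable final value. Such an equation has a unique solution with $P\in L^{2,\infty}$ continuous and $R\in L^{2,2}$ [18, Chapter 7, Theorem 2.2].

For $v\in\mathcal U^\infty$, the linearized state $z=z[v]$ solves

$$dz=(\bar f_uv+\bar f_yz)\,dt+\sum_i\bar\sigma^i_yz\,dW_i,\qquad z(0)=0.$$

By Lemma A.1, $z\in L^{\beta,\infty}$ for all finite $\beta$. By Lemma A.2, the first variation of $G$ is

$$\ell(v):=\mathbb E\big[Dg(\bar y(T))z(T)\big]=\mathbb E\int_0^T\bar H_uv\,dt. \tag{2.3}$$

**2.4. Pontryagin multipliers.** Let $\Lambda_P(\bar u)$ be the set of unit vectors $\lambda=(\nu,\Psi)\in\mathbb R_+\times(\mathbb R^{n_E}\times\mathbb R_+^{n_I})$ such that $\Psi\cdot\mathbb E\Phi(\bar y(T))=0$ and, a.e.,

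$$\lambda\cdot H(t,u,\bar y(t))\ge\lambda\cdot\bar H(t)\quad\text{for all }u\in U(t,\omega). \tag{2.4}$$

This set is closed, hence compact.

## 3. Second order optimality conditions

A direction $v\in\mathcal U^\infty$ is *critical* if:

1. a.e., $a^i\cdot v\le0$ for every $i$ such that $a^i\cdot\bar u=b_i$;
2. the components of $\ell(v)$ are zero for the equality constraints, and nonpositive for the cost and the active inequality constraints.

It is *strict critical* if, in addition, equality holds in condition 1. With $z=z[v]$, set

$$Q(v):=\mathbb E\Big[\int_0^TD^2\bar H\,(v,z)^2\,dt+D^2g(\bar y(T))\,z(T)^2\Big]\in\mathbb R^N.$$

**Theorem 3.1.** *Assume (H). Let $\bar u$ be a local minimum of (P) for the norm of $\mathcal U^1$, or only for that of $\mathcal U^2$. Then $\Lambda_P(\bar u)$ is nonempty, and every critical direction $v\in\mathcal U^\infty$ satisfies*

$$\max_{\lambda\in\Lambda_P(\bar u)}\lambda\cdot Q(v)\ge0.$$

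**Remark 3.2.** This contains [3, Theorem 3.2], which concerns local minima in $\mathcal U^1$ and strict critical directions. The further hypotheses (2.11), (2.13), (3.7) and (3.8) of [3] are not needed. The costate, Hamiltonian and quadratic form of [3] are $(P^\top\lambda,(R^i)^\top\lambda)$, $\lambda\cdot H$ and $\lambda\cdot Q$; the last is denoted there by both $Q[\lambda]$ and $\Omega[\lambda]$. Normalizing $\lambda$ is harmless by homogeneity.

We read the critical cone of [3] with expectations, and its infimum of the Hamiltonian as taken over $U(t,\omega)$. The martingale term in (2.2) has the usual sign, which the derivative formula [3, (2.23)] requires; the opposite sign is printed in [3, (2.19)].

## 4. Variations of the control

Fix a critical direction $v\in\mathcal U^\infty$, and let $z=z[v]$.

**4.1. Admissible directions.** The control $\bar u+sv$ may violate the control constraints for every $s>0$. We repair this without changing the first variation.

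**Lemma 4.1.** *For small $s>0$ there exist $v_s\in\mathcal U^\infty$ such that*

$$\bar u+sv_s\in\mathcal U_{ad},\qquad \ell(v_s)=\ell(v),\qquad |v_s|\le2|v|,\qquad v_s\to v\ \text{ a.e. as }s\downarrow0.$$

*Proof.* Let $B_s$ be the set of $(t,\omega)$ at which $U$ contains both $\bar u$ and $\bar u+2sv$, and hence the segment between them. These sets increase as $s\downarrow0$. Their union has full measure, by condition 1 and because $U$ is defined by finitely many inequalities.

The bounded scalar processes $\theta$ that vanish outside some $B_s$ form a vector space. Its image under $\theta\mapsto\ell(\theta v)$ is a subspace $V$ of $\mathbb R^N$. Choose $\theta_1,\dots,\theta_r$ in that space whose images are a basis of $V$. By (2.3) and dominated convergence, $\ell(\mathbf 1_{B_s}v)\to\ell(v)$. Since $V$ is closed, it contains $\ell(v)$, and so

$$\ell(v)-\ell(\mathbf 1_{B_s}v)=\sum_{i=1}^rc_i(s)\,\ell(\theta_iv),\qquad c_i(s)\to0.$$

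Set $v_s:=\big(\mathbf 1_{B_s}+\sum_ic_i(s)\theta_i\big)v$. For small $s$, the factor in parentheses vanishes outside $B_s$ and lies in $[0,2]$. It tends to $1$ a.e. The four properties follow. □

**4.2. Needles of width $s^2$.** For $w\in\mathcal U_{ad}$, define the bounded deterministic function

$$h_w(t):=\mathbb E\big[H(t,w,\bar y)-\bar H\big]=\mathbb E\big[P\,(f(t,w,\bar y)-\bar f)\big]\in\mathbb R^N.$$

A *needle* is a pair $(w,\tau)$, where $w\in\mathcal U_{ad}$ and $\tau\in(0,T)$ is a Lebesgue point of $h_w$.

Fix needles $(w_j,\tau_j)$, $j=1,\dots,k$, and a number $c>0$. For small $s$, the intervals $\tau_j+s^2[jc,(j+1)c)$ are disjoint and contained in $(0,T)$, even if some $\tau_j$ coincide. For $\alpha\in[0,c]^k$, set

$$I_j:=\tau_j+s^2[jc,\,jc+\alpha_j),\qquad
u_{s,\alpha}:=\begin{cases}w_j&\text{on }I_j,\quad j=1,\dots,k,\\ \bar u+sv_s&\text{elsewhere.}\end{cases} \tag{4.1}$$

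Since the intervals are deterministic, $u_{s,\alpha}\in\mathcal U_{ad}$. By absolute continuity of the integral, $\alpha\mapsto u_{s,\alpha}$ is continuous in $\mathcal U^2$, and $u_{s,\alpha}\to\bar u$ in $\mathcal U^2$ uniformly in $\alpha$ as $s\downarrow0$.

**Proposition 4.2.** *Uniformly in $\alpha\in[0,c]^k$, as $s\downarrow0$,*

$$G(u_{s,\alpha})=G(\bar u)+s\,\ell(v)+s^2\Big(\tfrac12Q(v)+\sum_{j=1}^k\alpha_jh_{w_j}(\tau_j)\Big)+o(s^2). \tag{4.2}$$

*Proof.* All estimates below are uniform in $\alpha$. Write $u=u_{s,\alpha}$ and $y=y[u]$, and set

$$x:=y-\bar y,\qquad \xi:=(sv_s,x),\qquad \Delta:=f(t,u,y)-f(t,\bar u+sv_s,y).$$

The process $\Delta$ is bounded and vanishes outside the $I_j$, so $\|\Delta\|_{\infty,1}=O(s^2)$.

(i) *The state to first order.* The drift of $x$ is $O(|x|+s+|\Delta|)$ and its volatility is $O(|x|)$. Lemma A.1 gives

$$\|\xi\|_{\beta,\infty}=O(s)\quad\text{for all }\beta\in[2,\infty). \tag{4.3}$$

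The process $\rho:=x-sz$ has drift $\bar f_y\rho+s\bar f_u(v_s-v)+\Delta+O(|\xi|^2)$ and volatilities $\bar\sigma^i_y\rho+O(|\xi|^2)$. By dominated convergence, $v_s\to v$ in $\mathcal U^\beta$. Lemma A.1 and (4.3) therefore give $\|\rho\|_{\beta,\infty}=o(s)$. In particular,

$$\xi/s\to(v,z)\ \text{ in }L^{4,4},\qquad x(T)/s\to z(T)\ \text{ in }L^2(\Omega). \tag{4.4}$$

(ii) *An exact identity.* Apply Lemma A.2 to $x$. Since $\sigma$ does not depend on the control, $H(t,u,y)=H(t,\bar u+sv_s,y)+P\Delta$. We obtain

$$\begin{aligned}
G(u)-G(\bar u)={}&\mathbb E\int_0^T\big[H(t,\bar u+sv_s,y)-\bar H-\bar H_yx\big]\,dt\\
&+\mathbb E\big[g(y(T))-g(\bar y(T))-Dg(\bar y(T))x(T)\big]+\mathbb E\int_0^TP\Delta\,dt.
\end{aligned} \tag{4.5}$$

(iii) *The first two terms.* By Taylor's formula, the two brackets in (4.5) equal

$$s\bar H_uv_s+\tfrac12D^2\bar H\,\xi^2+O\big((|P|+|R|)|\xi|^3\big)
\quad\text{and}\quad
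\tfrac12D^2g(\bar y(T))\,x(T)^2+O(|x(T)|^3).$$

The processes $P$, $R$ and $D^2\bar H$ belong to $L^{2,2}$. By the Cauchy–Schwarz inequality and (4.3) with $\beta=6$, the remainders contribute $O(s^3)$. By Hölder's inequality and (4.4), the quadratic terms contribute $\frac12s^2Q(v)+o(s^2)$. The linear term contributes exactly $s\ell(v_s)=s\ell(v)$.

(iv) *The last term.* On $I_j$ we have $\Delta=f(t,w_j,\bar y)-\bar f+O(|\xi|)$, and

$$\mathbb E\int_{I_j}|P||\xi|\,dt\le cs^2\,\|P\|_{2,\infty}\|\xi\|_{2,\infty}=O(s^3).$$

Hence

$$\mathbb E\int_0^TP\Delta\,dt=\sum_j\int_{I_j}h_{w_j}(t)\,dt+O(s^3)=s^2\sum_j\alpha_jh_{w_j}(\tau_j)+o(s^2).$$

The last equality holds because $\tau_j$ is a Lebesgue point and $I_j\subset[\tau_j,\tau_j+(k+1)cs^2]$. □

## 5. Proof of Theorem 3.1

A local minimum in $\mathcal U^1$ is also one in $\mathcal U^2$, so we work in $\mathcal U^2$. Since $G$ is continuous, we may discard the inactive final inequalities and give them zero multipliers. After subtracting a constant from $\varphi$, we then have

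$$G(\bar u)=0,\qquad \ell(v)\in K:=\mathbb R_-\times K_\Phi .$$

Let $\mathcal C$ be the convex cone of finite nonnegative combinations of the vectors $h_w(\tau)$, where $(w,\tau)$ ranges over all needles. Consider the convex set

$$S:=\tfrac12Q(v)+\mathcal C-K\subset\mathbb R^N.$$

**5.1. The origin is not interior to $S$.** Suppose it is. Then $S$ contains an $N$-simplex $\Sigma$ that contains a closed ball of center $0$ and radius $2\varepsilon>0$. Finitely many needles $(w_j,\tau_j)$, $j=1,\dots,k$, suffice to represent all the vertices of $\Sigma$ as elements of $S$. Interpolating these representations in barycentric coordinates gives affine maps $\alpha:\Sigma\to[0,c]^k$, for some $c>0$, and $\kappa:\Sigma\to K$, with

$$\eta=\tfrac12Q(v)+\sum_j\alpha_j(\eta)h_{w_j}(\tau_j)-\kappa(\eta)\quad\text{for all }\eta\in\Sigma.$$

By Proposition 4.2, the continuous maps

$$F_s(\eta):=s^{-2}\big(G(u_{s,\alpha(\eta)})-s\ell(v)\big)-\kappa(\eta)$$

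converge uniformly on $\Sigma$ to the identity. Let $e:=(1,0,\dots,0)$. For small $s$, the map $\eta\mapsto\eta-F_s(\eta)-\varepsilon e$ sends $\Sigma$ into the ball, and so into $\Sigma$. Brouwer's theorem gives a fixed point $\eta_s$. Thus $F_s(\eta_s)=-\varepsilon e$, that is,

$$G(u_{s,\alpha(\eta_s)})=s\ell(v)+s^2\kappa(\eta_s)-\varepsilon s^2e\ \in\ K-\varepsilon s^2e.$$

These controls are feasible, have cost at most $-\varepsilon s^2$, and converge to $\bar u$ in $\mathcal U^2$. This contradicts local optimality.

**5.2. The multiplier.** Since $S$ is convex and $0\notin\operatorname{int}S$, there is a unit vector $\lambda$ with $\lambda\cdot\eta\ge0$ for all $\eta\in S$. As $\mathcal C$ and $K$ are cones containing $0$, it follows that

$$\lambda\cdot Q(v)\ge0,\qquad \lambda\cdot\kappa\le0\ \ (\kappa\in K),\qquad \lambda\cdot h_w(t)\ge0\ \text{ for almost all }t\ \ (w\in\mathcal U_{ad}). \tag{5.1}$$

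The first relation is the desired inequality. The second gives the sign conditions on $\lambda$, and complementarity holds because $G(\bar u)=0$. It remains to deduce (2.4) from the third.

For $\zeta\in\mathbb Q^m$, let $\pi_\zeta(t,\omega)$ be the projection of $\zeta$ onto $U(t,\omega)$, a set which is a.e. nonempty. This process is progressively measurable. Indeed, it is the limit as $r\to\infty$ of the unique minimizer of

$$u\mapsto|u-\zeta|^2+r\sum_i(a^i\cdot u-b_i)_+^2,$$

and that minimizer depends continuously on the $a^i$ and $b_i$. Moreover $|\pi_\zeta-\bar u|\le|\zeta-\bar u|$, so $\pi_\zeta\in\mathcal U_{ad}$.

Take $w:=\pi_\zeta$ on the set where $\lambda\cdot H(t,\pi_\zeta,\bar y)<\lambda\cdot\bar H$, and $w:=\bar u$ elsewhere. The last relation in (5.1) forces this set to be null. Since $\mathbb Q^m$ is countable, the inequality in (2.4) holds a.e. at all the points $\pi_\zeta(t,\omega)$ simultaneously. These points are dense in $U(t,\omega)$ and $H$ is continuous in $u$, so (2.4) follows.

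Thus $\lambda\in\Lambda_P(\bar u)$ and $\lambda\cdot Q(v)\ge0$. Since $v=0$ is always critical, $\Lambda_P(\bar u)$ is nonempty. □

## Appendix A. Two facts on Itô processes

Let $x$ be an $\mathbb R^n$-valued Itô process with $x(0)=0$ and $dx=\mu\,dt+\sum_i\chi^i\,dW_i$.

**Lemma A.1.** *Let $\beta\in[2,\infty)$. Suppose that $|\mu|\le L|x|+\mu_0$ and $|\chi|\le L|x|+\chi_0$, for a constant $L$ and nonnegative processes $\mu_0,\chi_0$. Then*

$$\|x\|_{\beta,\infty}\le C\big(\|\mu_0\|_{\beta,1}+\|\chi_0\|_{\beta,2}\big),$$

*where $C$ depends only on $\beta$, $L$, $T$ and the dimensions.*

*Proof.* Stop $x$ when $|x|$ reaches $r$, and let $M(t)$ be the $\beta$-th moment of the supremum of the norm of the stopped process over $[0,t]$. The Burkholder–Davis–Gundy and Hölder inequalities give

$$M(t)\le C\big(\|\mu_0\|_{\beta,1}^\beta+\|\chi_0\|_{\beta,2}^\beta\big)+C\int_0^tM(t')\,dt'.$$

Apply Gronwall's lemma and let $r\to\infty$. □

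**Lemma A.2.** *If $\mu,\chi\in L^{2,2}$, then*

$$\mathbb E\big[Dg(\bar y(T))x(T)\big]=\mathbb E\int_0^T\Big(P\mu+\sum_iR^i\chi^i-\bar H_yx\Big)dt.$$

*Proof.* By (2.2) and Itô's product rule, the integrand on the right is the drift of $Px$. The volatilities of $Px$ are $P\chi^i+R^ix$. They belong to $L^{1,2}$, because $P,x\in L^{2,\infty}$ and $\chi,R\in L^{2,2}$. By the Burkholder–Davis–Gundy inequality, the stochastic integrals are martingales, and so have zero mean. □
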